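# Sharply Bounding the Explanation Scores of Black-Box Algorithms Using Partial Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Necessity and sufficiency scores explain an algorithm's decisions through counterfactuals, which data can usually only bound. Galhotra, Pradhan and Salimi bounded these scores for a set of attributes, in contexts that the attributes do not affect. We give bounds that hold on every causal diagram and in every context, and that are never wider than theirs. They come from one linear program whose size is nearly linear in that of a probability table. They can reduce to a point when the known sharp bounds from observational and experimental data are $[0,1]$. Allowing arbitrary hidden confounding, we prove that if the attributes satisfy a graphical condition, *nestedness*, the program gives the exact joint range of all scores in all contexts, even when every experiment on the manipulable attributes is available. For a single attribute the condition is also necessary. On every diagram where it fails, it is NP-hard to tell whether the necessity score must be $0$ or can be anywhere in $[0,1]$.

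## 1 Introduction

A person who receives an automated decision may ask whether it would have been different had some of their attributes been different. Galhotra, Pradhan and Salimi [8] built an explanation framework on this question. Their *necessity*, *sufficiency*, and *necessity and sufficiency* scores are probabilities of causation [23], evaluated for a population, a sub-population or an individual.

The scores are not determined by data, and Proposition 4.1 of [8] bounds them. That result leaves three gaps. The context must be unaffected by the attributes being changed, which excludes an individual's full record as soon as one of them has a descendant. The bounds are not sharp. Finally, a set of attributes is treated as one multi-valued treatment.

For a multi-valued treatment, sharp bounds from the observational and experimental laws of treatment and outcome are now known [20, 21], and covariates can tighten them [11, 13, 19]. A set of attributes, however, also admits **partial interventions**, which set some members and leave the others alone. These can be decisive.

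**Example 1.1.** Two binary attributes affect savings, and a lender approves applicants with high savings. The four combinations of values are equally common. Everyone is approved in the historical data, and also when the attributes are set to $(1,1)$, $(1,0)$ or $(0,1)$. When they are set to $(0,0)$, a quarter of the applicants are rejected.

These could be the applicants who naturally have $(1,1)$, or those who have $(1,0)$. So the necessity of $(1,1)$ relative to $(0,0)$ can be anywhere in $[0,1]$. Suppose we also learn that setting just one of the attributes to $0$ never causes a rejection. Then the rejected applicants are those with $(1,1)$, and the score is $1$.

**Our contributions.**

1. We give **bounds for every diagram, attribute set and context** (Section 4.1). For $d$ attributes and $N$ possible records, they are the optima of a linear program with at most $4(2d+1)N$ variables. The usual program over response types has $2^{N-1}$ variables on a complete diagram of binary attributes.

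2. Our main result is that, for nested attributes, the bounds are **jointly sharp, and no further experiment improves them** (Theorem 4.4). Every attribute is nested when the background knowledge is a causal order or a division into tiers. The result also gives sharp bounds under monotonicity.

3. We derive **closed forms** for a single attribute, and for attributes with the same descendants, in arbitrary contexts (Section 4.3).

4. We show that for a single attribute **nestedness is the exact boundary**. On every other diagram the bounds can fail to be sharp, and the sharp bounds are NP-hard to approximate (Theorem 4.8).

## 2 Preliminaries

Attributes are written in uppercase, values in lowercase, and sets in boldface. Domains are finite. The diagram $G$ is a directed acyclic graph on the attributes $\mathbf V$. We write $\mathrm{Pa}(W)$, $\mathrm{Ch}(W)$ and $\mathrm{De}(W)$ for the parents, children and proper descendants of $W$. A *record* is a value $\mathbf v$ of $\mathbf V$, its restriction to $\mathbf S$ is $\mathbf v_{\mathbf S}$, and $N=|Dom(\mathbf V)|$.

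**Probabilistic causal models.** A model with diagram $G$ consists of finitely many *units* $u$, with probabilities $\Pr(u)>0$, and a mechanism $F_W(\mathbf v_{\mathrm{Pa}(W)},u)$ for each attribute $W$. A unit stands for a joint value of all exogenous variables, so arbitrary hidden confounding is allowed. Finiteness loses nothing, since there are only finitely many response functions.

The algorithm is a function $f$ of the record, with decision $O=f(\mathbf V)\in\{o,o'\}$. A randomized algorithm is covered by adding its output to $\mathbf V$.

**Interventions and potential outcomes.** The intervention $\mathrm{do}(\mathbf s)$ replaces the mechanisms of $\mathbf S$ by the constants $\mathbf s$. The resulting record of unit $u$ is $\mathbf V_{\mathbf s}(u)$, and $O_{\mathbf s}=f(\mathbf V_{\mathbf s})$. Let
$$\mathrm{Fail}(\mathbf v,u)=\{W: F_W(\mathbf v_{\mathrm{Pa}(W)},u)\ne \mathbf v_W\}$$
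be the set of equations that $\mathbf v$ violates for $u$. By acyclicity,
$$\mathbf V_{\mathbf s}(u)=\mathbf v\iff \mathbf v_{\mathbf S}=\mathbf s\ \text{ and }\ \mathrm{Fail}(\mathbf v,u)\subseteq\mathbf S. \tag{1}$$

**Available experiments.** Fix a set $\mathbf A\subseteq\mathbf V$ of *manipulable* attributes, possibly all of $\mathbf V$. As in [2], any subset of $\mathbf A$ may be intervened on. Two models with diagram $G$ are *$\mathbf A$-equivalent* if they have the same table $\Pr(\mathbf v\mid\mathrm{do}(\mathbf s))$ for every $\mathbf S\subseteq\mathbf A$ and every $\mathbf s$. The case $\mathbf S=\emptyset$ is the observational table. Bounds are *sharp* if they give exactly the values taken in the models that are $\mathbf A$-equivalent to the true one.

## 3 Explanation Scores and Partial Interventions

This section recalls the scores (Section 3.1) and defines the polytope that bounds them (Section 3.2).

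### 3.1 Explanation Scores

Fix $\mathbf X\subseteq\mathbf A$ with $d$ members, each having at least two values, and two distinct values $\mathbf x,\mathbf x'$ of $\mathbf X$. A *context* is a value $\mathbf k$ of any set $\mathbf K\subseteq\mathbf V\setminus\mathbf X$.

**Definition 3.1** ([8]). When the conditioning events have positive probability,
$$\mathrm{Nec}(\mathbf k)=\Pr(o'_{\mathbf x'}\mid \mathbf x,o,\mathbf k),\quad \mathrm{Suf}(\mathbf k)=\Pr(o_{\mathbf x}\mid \mathbf x',o',\mathbf k),\quad \mathrm{NeSuf}(\mathbf k)=\Pr(o_{\mathbf x},o'_{\mathbf x'}\mid\mathbf k).$$

Define the *profile* of a model by $h(\mathbf v)=\Pr(\mathbf V=\mathbf v,\,O_{\mathbf x}=o,\,O_{\mathbf x'}=o')$, and extend $h$ to events by summation. By consistency,
$$\mathrm{Nec}(\mathbf k)=\frac{h(\mathbf x,\mathbf k)}{\Pr(\mathbf x,o,\mathbf k)},\quad \mathrm{Suf}(\mathbf k)=\frac{h(\mathbf x',\mathbf k)}{\Pr(\mathbf x',o',\mathbf k)},\quad \mathrm{NeSuf}(\mathbf k)=\frac{h(\mathbf k)}{\Pr(\mathbf k)}. \tag{2}$$
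The denominators are observed. Hence the set of possible profiles determines the joint range of all scores in all contexts.

Let $\mathbf C$ be the set of attributes that are neither in $\mathbf X$ nor descendants of a member of $\mathbf X$. The proof of [8, Proposition 4.1] requires $\mathbf K\subseteq\mathbf C$. With all probabilities conditional on $\mathbf k$, its bounds are
$$\begin{gathered}\max\Big\{0,\frac{\Pr(o,\mathbf x)+\Pr(o,\mathbf x')-\Pr(o_{\mathbf x'})}{\Pr(o,\mathbf x)}\Big\}\le\mathrm{Nec}\le\min\Big\{1,\frac{\Pr(o'_{\mathbf x'})-\Pr(o',\mathbf x')}{\Pr(o,\mathbf x)}\Big\},\\ \max\{0,\Pr(o_{\mathbf x})-\Pr(o_{\mathbf x'})\}\le\mathrm{NeSuf}\le\min\{\Pr(o_{\mathbf x}),\Pr(o'_{\mathbf x'})\}.\end{gathered}\tag{3}$$
The bounds on Suf are those on Nec with $\mathbf x\leftrightarrow\mathbf x'$ and $o\leftrightarrow o'$.

### 3.2 The Score Polytope

We apply an intervention one attribute at a time and record what each step leaves unchanged.

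**Prefixes and states.** List $\mathbf X$ as $X_1,\dots,X_d$ in order of non-increasing number of descendants. Then no $X_i$ descends from a later $X_j$. A *prefix* is an initial segment $\mathbf z=(z_1,\dots,z_j)$ of $\mathbf x$ or $\mathbf x'$, with $0\le j\le d$. For $j\ge1$, deleting its last entry gives $\mathbf z^-$.

A *state at $\mathbf z$* is a pair $(\mathbf T,\mathbf v)$, where $\mathbf T\subseteq\{X_1,\dots,X_j\}$ and $\mathbf v$ agrees with $\mathbf z$. The state of a unit is
$$Z_{\mathbf z}(u)=\big(\mathrm{Fail}(\mathbf V_{\mathbf z}(u),u),\ \mathbf V_{\mathbf z}(u)\big).$$
Its first component lists the attributes that the intervention actually overrode. The *mass* of a state is
$$\mu(\mathbf T,\mathbf v)=\sum_{\mathbf S\subseteq\mathbf T}(-1)^{|\mathbf T\setminus\mathbf S|}\Pr(\mathbf v\mid\mathrm{do}(\mathbf v_{\mathbf S})).\tag{4}$$
It involves only the partial interventions $\mathrm{do}(\mathbf x_{\mathbf S})$ and $\mathrm{do}(\mathbf x'_{\mathbf S})$ with $\mathbf S\subseteq\mathbf X$.

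**Labels.** Let $\mathbf z$ have length $j\ge1$, and put $\mathbf C_j=\mathbf V\setminus(\{X_j\}\cup\mathrm{De}(X_j))$. A state at $\mathbf z^-$ or at $\mathbf z$ has the *label*
$$\lambda_{\mathbf z}(\mathbf T,\mathbf v)=\begin{cases}(\mathbf T,\mathbf v)&\text{if }X_j\notin\mathbf T\text{ and }\mathbf v_{X_j}=z_j\quad(\textit{passive}),\\ (\mathbf T\cup\{X_j\},\ \mathbf v_{\mathbf C_j})&\text{otherwise}\quad(\textit{active}).\end{cases}$$

**Definition 3.2** (Score polytope). A *type* is a pair $y=(y_{\mathbf x},y_{\mathbf x'})\in\{o,o'\}^2$. The polytope $\mathcal P$ has a variable $\nu^y_{\mathbf z}(\sigma)\ge0$ for each type $y$, prefix $\mathbf z$ and state $\sigma$ at $\mathbf z$. Its constraints are:

- **(P1)** $\sum_y\nu^y_{\mathbf z}(\sigma)=\mu(\sigma)$.
- **(P2)** For each nonempty $\mathbf z$, type $y$ and label $\ell$, the measures $\nu^y_{\mathbf z^-}$ and $\nu^y_{\mathbf z}$ give the same total mass to the states with $\lambda_{\mathbf z}(\sigma)=\ell$.
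- **(P3)** For $\mathbf z\in\{\mathbf x,\mathbf x'\}$, $\nu^y_{\mathbf z}(\mathbf T,\mathbf v)=0$ unless $f(\mathbf v)=y_{\mathbf z}$.

The profile of $\nu\in\mathcal P$ is $h_\nu(\mathbf v)=\nu^{(o,o')}_{\emptyset}(\emptyset,\mathbf v)$. **Our bounds** are the minimum and maximum of (2) over these profiles.

There are at most $2d+1$ prefixes. A prefix of length $j$ has $2^jN/\prod_{i\le j}|Dom(X_i)|\le N$ states. So each bound is a linear program with at most $4(2d+1)N$ variables and $O(dN)$ constraints.

**Definition 3.3** (Nested attributes). An attribute $X\in\mathbf A$ is *$\mathbf A$-nested* if

- **(N1)** every descendant of $X$ is a child of $X$, and
- **(N2)** for every $J\in\mathbf A$, either $\mathrm{Ch}(J)\subseteq\mathrm{Ch}(X)$ or $\mathrm{Ch}(J)\supseteq\mathrm{Ch}(X)$.

Suppose the attributes are divided into ordered tiers, and the parents of each attribute are the members of all earlier tiers. Then every attribute is $\mathbf V$-nested. Complete diagrams have this form. When $\mathbf A=\{X\}$, only (N1) is needed.

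## 4 Properties and Algorithms

We show that the bounds are always valid (Section 4.1) and are sharp for nested attributes (Section 4.2). We then give closed forms (Section 4.3) and prove the converse (Section 4.4).

### 4.1 Bounding Explanation Scores

**Lemma 4.1.** In every model, $\Pr(Z_{\mathbf z}=\sigma)=\mu(\sigma)$ for each state $\sigma$ at $\mathbf z$. For nonempty $\mathbf z$ and every unit $u$, the states $Z_{\mathbf z^-}(u)$ and $Z_{\mathbf z}(u)$ have the same label.

*Proof.* Let $(\mathbf T,\mathbf v)$ be a state at $\mathbf z$. By (1), $Z_{\mathbf z}(u)=(\mathbf T,\mathbf v)$ if and only if $\mathrm{Fail}(\mathbf v,u)=\mathbf T$. Also by (1), $\Pr(\mathrm{Fail}(\mathbf v,u)\subseteq\mathbf S)=\Pr(\mathbf v\mid\mathrm{do}(\mathbf v_{\mathbf S}))$. Möbius inversion gives (4).

Now let $Z_{\mathbf z^-}(u)=(\mathbf T,\mathbf v)$. If $\mathbf v_{X_j}=z_j$, then $Z_{\mathbf z}(u)=(\mathbf T,\mathbf v)$ by (1). Otherwise, note that $\mathbf V_{\mathbf z}(u)$ agrees with $\mathbf v$ on $\mathbf C_j$. This set contains $X_1,\dots,X_{j-1}$ and all parents of $X_1,\dots,X_j$. So the equations that fail at $\mathbf V_{\mathbf z}(u)$ are those of $\mathbf T\cup\{X_j\}$, and both states have the label $(\mathbf T\cup\{X_j\},\mathbf v_{\mathbf C_j})$. ∎

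**Proposition 4.2.** Let $G$ be any diagram.

(a) The true profile is $h_\nu$ for some $\nu\in\mathcal P$. Hence our bounds are valid in every context.

(b) For each $\nu\in\mathcal P$ there are random variables $\mathbf V$ and $(Y_{\mathbf z})_{\mathbf z\in Dom(\mathbf X)}$ with $h_\nu(\mathbf v)=\Pr(\mathbf v,Y_{\mathbf x}=o,Y_{\mathbf x'}=o')$ such that:

- $\mathbf V$ has the observational law;
- $Y_{\mathbf z}=f(\mathbf V)$ whenever $\mathbf X=\mathbf z$;
- $(Y_{\mathbf z},\mathbf C)$ has the law of $(O,\mathbf C)$ under $\mathrm{do}(\mathbf z)$.

Hence, for $\mathbf K\subseteq\mathbf C$, our bounds lie within (3), and within any bounds derived from these three properties alone.

*Proof.* (a) Put $\nu^y_{\mathbf z}(\sigma)=\Pr((O_{\mathbf x},O_{\mathbf x'})=y,\ Z_{\mathbf z}=\sigma)$. Lemma 4.1 gives (P1) and (P2), and (P3) is the definition of $O_{\mathbf z}$.

(b) Draw a type $Y=(Y_{\mathbf x},Y_{\mathbf x'})$ and a state $Z_\emptyset=(\emptyset,\mathbf V)$ from $\nu_\emptyset$. Recursively, draw $Z_{\mathbf z}$ from $\nu^Y_{\mathbf z}$ conditioned on having the label of $Z_{\mathbf z^-}$. By (P2) and induction, $(Y,Z_{\mathbf z})$ has law $\nu_{\mathbf z}$.

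Let $\mathbf z\in\{\mathbf x,\mathbf x'\}$. If $\mathbf X=\mathbf z$, every label on the way to $\mathbf z$ is passive. Then $Z_{\mathbf z}=(\emptyset,\mathbf V)$, and (P3) gives the second property. Every label retains the value of $\mathbf C$, so (P1), (P3) and Lemma 4.1 give the third. For each other $\mathbf z\in Dom(\mathbf X)$, draw $Y_{\mathbf z}$ from the true conditional law of $O_{\mathbf z}$ given $\mathbf V$.

To obtain (3), condition on $\mathbf k$. For $\omega\in\{o,o'\}$, the event $\{\mathbf X\ne\mathbf x',\,Y_{\mathbf x'}=\omega\}$ has probability $\Pr(\omega_{\mathbf x'})-\Pr(\omega,\mathbf x')$. The numerator of Nec is at most this quantity for $\omega=o'$. It is at least $\Pr(o,\mathbf x)$ minus this quantity for $\omega=o$. The case of Suf is symmetric, and the bounds on NeSuf are the Fréchet bounds. ∎

### 4.2 Attaining the Bounds

The variables in Proposition 4.2(b) are not yet a causal model. A model must respect the missing edges of $G$ and reproduce every experiment on $\mathbf A$, including those that do not appear in $\mathcal P$. The next lemma lets a unit borrow responses from another unit without any experiment detecting the change.

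**Lemma 4.3.** Suppose every member of $\mathbf X$ is $\mathbf A$-nested. Fix a model and a prefix $\mathbf z$ of length $j\ge1$. Let $(u,u')$ be a random pair of units, each with marginal law $\Pr$, such that $Z_{\mathbf z}(u)$ and $Z_{\mathbf z}(u')$ always have the same label. Then there is an $\mathbf A$-equivalent model with diagram $G$, whose units are these pairs, such that
$$\tilde Z_{\mathbf z}(u,u')=Z_{\mathbf z}(u'),\qquad \tilde Z_{\mathbf w}(u,u')=Z_{\mathbf w}(u)\ \text{ for every other prefix }\mathbf w\text{ of length at most }j.$$

*Proof.* Put $\mathbf D=\mathrm{De}(X_j)=\mathrm{Ch}(X_j)$, $\mathbf R=\mathbf V\setminus\mathbf D$ and $\mathbf P=\{J\in\mathbf A:\mathrm{Ch}(J)\supseteq\mathbf D\}$. We use three facts.

- (i) Parents of members of $\mathbf R$ lie in $\mathbf R$. Also $\mathbf P\subseteq\mathbf R$, since no attribute is its own child.
- (ii) $X_1,\dots,X_j\in\mathbf P$, by (N1), (N2) and the ordering of $\mathbf X$.
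- (iii) A member of $\mathbf A$ with a child in $\mathbf R$ lies in $\mathbf P$, by (N2).

*The new model.* A pair with a passive label uses the mechanisms of $u$. For such a pair $Z_{\mathbf z}(u)=Z_{\mathbf z}(u')$, so its states are as claimed.

Consider a pair with an active label $(\mathbf T,\mathbf c)$, and let $\mathbf r=(\mathbf c,z_j)\in Dom(\mathbf R)$. Attributes in $\mathbf R$ use the mechanisms of $u$. An attribute in $\mathbf D$ uses the mechanism of $u'$ if $\mathbf P$ takes the value $\mathbf r_{\mathbf P}$, and that of $u$ otherwise. This respects $G$, because every member of $\mathbf P$ is a parent of every member of $\mathbf D$.

By the definition of the label, both $u$ and $u'$ satisfy
$$F_W(\mathbf r_{\mathrm{Pa}(W)},\cdot)=\mathbf r_W\iff W\notin\mathbf T\qquad(W\in\mathbf R).\tag{5}$$
Say that an intervention $\mathbf s$ on $\mathbf S\subseteq\mathbf A$ *triggers* the label if $\mathbf T\subseteq\mathbf S$ and $\mathbf s$ agrees with $\mathbf r$ on $\mathbf S\cap\mathbf P$. We claim that
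$$\tilde{\mathbf V}_{\mathbf s}(u,u')=\begin{cases}\mathbf V_{\mathbf s}(u')&\text{if }\mathbf s\text{ triggers the label},\\ \mathbf V_{\mathbf s}(u)&\text{otherwise.}\end{cases}\tag{6}$$

*First case of (6).* Let $\mathbf r^*$ be $\mathbf r$ overwritten by $\mathbf s$ on $\mathbf S\cap\mathbf R$. It differs from $\mathbf r$ only on $\mathbf A\setminus\mathbf P$, whose members have no child in $\mathbf R$ by (iii). By (5) and $\mathbf T\subseteq\mathbf S$, it therefore satisfies the equations of $\mathbf R\setminus\mathbf S$ for both $u$ and $u'$. So $\tilde{\mathbf V}_{\mathbf s}(u,u')$ and $\mathbf V_{\mathbf s}(u')$ both equal $\mathbf r^*$ on $\mathbf R$. Since $\mathbf r^*_{\mathbf P}=\mathbf r_{\mathbf P}$, the attributes in $\mathbf D\setminus\mathbf S$ use the mechanisms of $u'$. The two records thus agree on $\mathbf D$ as well.

*Second case of (6).* The records $\tilde{\mathbf V}_{\mathbf s}(u,u')$ and $\mathbf V_{\mathbf s}(u)$ agree on $\mathbf R$, and can differ only if they equal $\mathbf r$ on $\mathbf P$. Suppose they equal $\mathbf r$ on $\mathbf P$. We show that $\mathbf s$ then triggers the label. Clearly $\mathbf s$ agrees with $\mathbf r$ on $\mathbf S\cap\mathbf P$.

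Every $W\in\mathbf R$ with a child in $\mathbf R$ takes the value $\mathbf r_W$, by induction in topological order. For $W\in\mathbf A$ this follows from (iii). If $W\notin\mathbf A$, then $W$ is in neither $\mathbf S$ nor $\mathbf T$. Its parents take their values in $\mathbf r$ by induction, so (5) applies.

Consequently, the parents of every member of $\mathbf R$ take their values in $\mathbf r$. By (5), any $W\in\mathbf T\setminus\mathbf S$ would take a value other than $\mathbf r_W$. This is impossible, since $\mathbf T\subseteq\mathbf P$ by (ii). Hence $\mathbf T\subseteq\mathbf S$, which proves (6).

*Conclusion.* For fixed $\mathbf s$, the choice in (6) depends only on the label. Given the label, $u$ and $u'$ have the same law. So $\tilde{\mathbf V}_{\mathbf s}$ has the law of $\mathbf V_{\mathbf s}$, and the two models are $\mathbf A$-equivalent.

The prefix $\mathbf z$ triggers every active label. No other prefix of length at most $j$ triggers one: it would have to set $X_j\in\mathbf T$ and, by (ii), agree with $\mathbf z$ on $X_1,\dots,X_j$. So the records are as claimed. The failing sets are as claimed too, because $X_1,\dots,X_j$ keep the mechanisms of $u$. At $\mathbf z$ the failing set is $\mathbf T$ by (5). ∎

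**Theorem 4.4** (Sharpness). Suppose every member of $\mathbf X$ is $\mathbf A$-nested. For every $\nu\in\mathcal P$ there is a model with diagram $G$, $\mathbf A$-equivalent to the true one, in which
$$\Pr\big((O_{\mathbf x},O_{\mathbf x'})=y,\ Z_{\mathbf z}=\sigma\big)=\nu^y_{\mathbf z}(\sigma)\quad\text{for all }y,\mathbf z,\sigma.$$
Hence the profiles of the $\mathbf A$-equivalent models are exactly $\{h_\nu:\nu\in\mathcal P\}$, and our bounds are sharp for all three scores in every context.

*Proof.* Start from the true model. Split its units so that each carries a tag $Y(u)\in\{o,o'\}^2$ and $(Y,Z_\emptyset)$ has law $\nu_\emptyset$. This is possible by (P1).

Process the nonempty prefixes in order of non-decreasing length. We maintain that the model is $\mathbf A$-equivalent to the true one, and that $(Y,Z_{\mathbf w})$ has law $\nu_{\mathbf w}$ for the empty prefix and each processed prefix $\mathbf w$.

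Let $\mathbf z$ be next, and write $n^y(\ell)$ for the common value in (P2). By Lemma 4.1 and the invariant for $\mathbf z^-$,
$$\Pr\big(Y=y,\ \lambda_{\mathbf z}(Z_{\mathbf z})=\ell\big)=n^y(\ell).$$
Given a unit $u$ with tag $y$ and label $\ell$, draw a state $\sigma$ at $\mathbf z$ with label $\ell$, with probability $\nu^y_{\mathbf z}(\sigma)/n^y(\ell)$. Then draw $u'$ from $\Pr(\cdot\mid Z_{\mathbf z}=\sigma)$. This gives
$$\Pr\big(Y(u)=y,\ Z_{\mathbf z}(u')=\sigma\big)=\nu^y_{\mathbf z}(\sigma).$$
Summing over $y$ and using (P1), $Z_{\mathbf z}(u')$ has law $\mu$. So $u'$ has law $\Pr$ by Lemma 4.1. Apply Lemma 4.3, and give the pair $(u,u')$ the tag $Y(u)$. The invariant now holds for $\mathbf z$ and persists for the earlier prefixes.

At the end, (P3) forces $(O_{\mathbf x},O_{\mathbf x'})=Y$, which proves the first statement. Conversely, every $\mathbf A$-equivalent model has the same polytope, so its profile is some $h_\nu$ by Proposition 4.2(a). ∎

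The polytope uses fewer than $2^{d+1}$ tables. Theorem 4.4 says that all remaining experiments on $\mathbf A$, including those on covariates and mediators, add nothing about the scores.

**Remark 4.5.** Let $\mathbf X=\{X\}$ and let $G$ be arbitrary. Add an edge from every attribute outside $\mathrm{De}(X)$ to every attribute in it. This makes $X$ $\mathbf V$-nested and does not change $\mathcal P$. So, on every diagram, our bounds are the best possible among those that use the diagram only through the set $\mathrm{De}(X)$.

Call a model *monotone* if $\Pr(o'_{\mathbf x},o_{\mathbf x'})=0$. Proposition 4.2 of [8] identifies the scores from monotonicity together with a back-door set. The following needs no back-door set.

**Corollary 4.6.** Suppose every member of $\mathbf X$ is $\mathbf A$-nested, and let $\mathcal P_0$ be the face of $\mathcal P$ on which $\nu^{(o',o)}_{\emptyset}=0$. A monotone $\mathbf A$-equivalent model exists if and only if $\mathcal P_0\neq\emptyset$. The profiles of such models are exactly $\{h_\nu:\nu\in\mathcal P_0\}$.

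*Proof.* In both Proposition 4.2(a) and Theorem 4.4, the total mass of $\nu^{(o',o)}_\emptyset$ is $\Pr(o'_{\mathbf x},o_{\mathbf x'})$. ∎

**Several values and multi-class outcomes.** The construction of $\nu$ in Proposition 4.2(a) and the proof of Theorem 4.4 do not use that there are two values of $\mathbf X$ or two outcomes. For $m$ values, use all their prefixes and types in $Dom(O)^m$. For nested attributes, this gives exactly the possible joint laws of the record and the $m$ potential outcomes, with at most $|Dom(O)|^m(md+1)N$ variables.

### 4.3 Computing the Bounds in Closed Form

Suppose that all members of $\mathbf X$ have the same descendants, and that $\mathbf x$ and $\mathbf x'$ differ in every coordinate. Both conditions hold for a single attribute. The first implies that no member of $\mathbf X$ descends from another.

For $\mathbf z\in\{\mathbf x,\mathbf x'\}$, let $\delta_{\mathbf z}$ be the set of members of $\mathbf X$ whose observed value differs from their value in $\mathbf z$. It is the first component of $Z_{\mathbf z}$, so Lemma 4.1 gives
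$$m_{\mathbf z}(\mathbf c,\mathbf T,\omega):=\sum_{\mathbf S\subseteq\mathbf T}(-1)^{|\mathbf T\setminus\mathbf S|}\Pr(\omega,\mathbf z,\mathbf c\mid\mathrm{do}(\mathbf z_{\mathbf S}))=\Pr(\mathbf c,\ \delta_{\mathbf z}=\mathbf T,\ O_{\mathbf z}=\omega)$$
for $\mathbf c\in Dom(\mathbf C)$ and $\omega\in\{o,o'\}$.

Fix any context $\mathbf k$. Put $a_{\mathbf c}=\Pr(\mathbf c,\mathbf x,o,\mathbf k)$ and $b_{\mathbf c}=\Pr(\mathbf c,\mathbf x',o',\mathbf k)$. The *class* $(\mathbf T,\mathbf T')$ is the event $\{\mathbf c,\mathbf k,\delta_{\mathbf x}=\mathbf T,\delta_{\mathbf x'}=\mathbf T'\}$, intersected with $\{O=o\}$ if $\mathbf T=\emptyset$ and with $\{O=o'\}$ if $\mathbf T'=\emptyset$. Let $g_{\mathbf c}(\mathbf T,\mathbf T')$ be its probability.

**Proposition 4.7.** Under these conditions, our bounds are
$$\sum_{\mathbf c}\max\{0,a_{\mathbf c}-m_{\mathbf x'}(\mathbf c,\mathbf X,o)\}\le\Pr(\mathbf x,o,\mathbf k)\,\mathrm{Nec}(\mathbf k)\le\sum_{\mathbf c}\min\{a_{\mathbf c},m_{\mathbf x'}(\mathbf c,\mathbf X,o')\},\tag{7}$$
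$$\sum_{\mathbf c}\max\{0,b_{\mathbf c}-m_{\mathbf x}(\mathbf c,\mathbf X,o')\}\le\Pr(\mathbf x',o',\mathbf k)\,\mathrm{Suf}(\mathbf k)\le\sum_{\mathbf c}\min\{b_{\mathbf c},m_{\mathbf x}(\mathbf c,\mathbf X,o)\},\tag{8}$$
$$\sum_{\mathbf c}L_{\mathbf c}\le\Pr(\mathbf k)\,\mathrm{NeSuf}(\mathbf k)\le\sum_{\mathbf c}U_{\mathbf c}.\tag{9}$$
Here, with $\mathcal T,\mathcal T'$ ranging over families of nonempty subsets of $\mathbf X$,
$$U_{\mathbf c}=\min_{\mathcal T,\mathcal T'}\Big[\sum_{\mathbf T\notin\mathcal T,\ \mathbf T'\notin\mathcal T'}g_{\mathbf c}(\mathbf T,\mathbf T')+\sum_{\mathbf T\in\mathcal T}m_{\mathbf x}(\mathbf c,\mathbf T,o)+\sum_{\mathbf T'\in\mathcal T'}m_{\mathbf x'}(\mathbf c,\mathbf T',o')\Big],$$
$$L_{\mathbf c}=\max_{\mathcal T,\mathcal T'}\Big[\sum_{\substack{\mathbf T\in\mathcal T\cup\{\emptyset\}\\ \mathbf T'\in\mathcal T'\cup\{\emptyset\}}}g_{\mathbf c}(\mathbf T,\mathbf T')-\sum_{\mathbf T\in\mathcal T}m_{\mathbf x}(\mathbf c,\mathbf T,o')-\sum_{\mathbf T'\in\mathcal T'}m_{\mathbf x'}(\mathbf c,\mathbf T',o)\Big].$$

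*Proof.* Call the event $\{\mathbf c,\delta_{\mathbf z}=\mathbf T\}$ a *$\mathbf z$-group*. Consider a law of $(Y_{\mathbf x},Y_{\mathbf x'},\mathbf V)$ in which $\mathbf V$ has the observational law. We claim that it equals $\nu_\emptyset$ for some $\nu\in\mathcal P$ if and only if, for both $\mathbf z\in\{\mathbf x,\mathbf x'\}$,
$$Y_{\mathbf z}=f(\mathbf V)\text{ when }\delta_{\mathbf z}=\emptyset,\qquad \Pr(\mathbf c,\delta_{\mathbf z}=\mathbf T,Y_{\mathbf z}=\omega)=m_{\mathbf z}(\mathbf c,\mathbf T,\omega)\text{ for }\mathbf T\ne\emptyset.\tag{10}$$

For necessity, use the construction in Proposition 4.2(b). Step $j$ preserves the values of $\mathbf C_j=\mathbf C\cup(\mathbf X\setminus\{X_j\})$. It adds $X_j$ to the first component exactly when $X_j\in\delta_{\mathbf z}$. So $Z_{\mathbf z}$ has first component $\delta_{\mathbf z}$ and retains $\mathbf c$, and (10) follows from (P1) and (P3).

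For sufficiency, draw a unit $u$ of the true model, and draw $Y$ given $\mathbf V(u)$ from the proposed law. If $\delta_{\mathbf z}=\emptyset$, give all prefixes of $\mathbf z$ the states of $u$. If $\delta_{\mathbf z}=\mathbf T\ne\emptyset$, draw $u'$ from the $\mathbf z$-group of $u$, conditioned on $O_{\mathbf z}(u')=Y_{\mathbf z}$. Let $X_j$ be the last member of $\mathbf T$. Give the prefixes of $\mathbf z$ shorter than $j$ the states of $u$, and the others the states of $u'$. The assignments for $\mathbf x$ and $\mathbf x'$ do not conflict, since their only common prefix is empty.

By (10), $u$ and $u'$ have the same law within each group, which gives (P1). Constraint (P3) holds by construction. Labels could disagree only at step $j$. There every unit of the group has the same label, determined by $\mathbf T$, $\mathbf c$ and $\mathbf z_{\mathbf X\setminus\{X_j\}}$. This gives (P2) and proves the claim.

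By (10), we may optimize separately for each $\mathbf c$. Moreover, any partial assignment of $Y_{\mathbf z}$ in a group that does not exceed the masses $m_{\mathbf z}$ can be completed.

The event of probability $a_{\mathbf c}$ lies in the $\mathbf x'$-group with $\mathbf T=\mathbf X$, and $Y_{\mathbf x}=o$ on it. The extreme values of its overlap with $\{Y_{\mathbf x'}=o'\}$ are the Fréchet bounds in that group. This is (7), and (8) is symmetric.

For $U_{\mathbf c}$, let $t(\mathbf T,\mathbf T')\le g_{\mathbf c}(\mathbf T,\mathbf T')$ be the mass of a class that has type $(o,o')$. The sum of row $\mathbf T\ne\emptyset$ is at most $m_{\mathbf x}(\mathbf c,\mathbf T,o)$. The sum of column $\mathbf T'\neq\emptyset$ is at most $m_{\mathbf x'}(\mathbf c,\mathbf T',o')$. Conversely, every such $t$ is a partial assignment that can be completed. Maximizing $\sum t$ is a bipartite maximum-flow problem, and $U_{\mathbf c}$ is its minimum cut.

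For $L_{\mathbf c}$, we maximize the mass in the classes that has $Y_{\mathbf x}=o'$ or $Y_{\mathbf x'}=o$, charging each part of it to one of these two reasons. This is again a maximum flow. Row $\mathbf T\ne\emptyset$ supplies at most $m_{\mathbf x}(\mathbf c,\mathbf T,o')$ to its classes, column $\mathbf T'\ne\emptyset$ supplies at most $m_{\mathbf x'}(\mathbf c,\mathbf T',o)$, and each class absorbs at most $g_{\mathbf c}(\mathbf T,\mathbf T')$. A cut pays for the supplies in some $\mathcal T,\mathcal T'$, and for every class adjacent to any other supply. Subtracting the minimum cut from $\sum g_{\mathbf c}$ gives $L_{\mathbf c}$. ∎

For a single attribute, drop the index $\mathbf c$ and put
$$\alpha_\omega=\Pr(\omega_x,\mathbf c)-\Pr(\omega,x,\mathbf c),\quad \beta_\omega=\Pr(\omega_{x'},\mathbf c)-\Pr(\omega,x',\mathbf c),\quad g=\Pr(\mathbf c,\mathbf k,X\notin\{x,x'\}).$$
Then
$$\begin{aligned}L&=\max\{0,\ a-\beta_o,\ b-\alpha_{o'},\ a+b+g-\alpha_{o'}-\beta_o\},\\ U&=\min\{a+b+g,\ a+\alpha_o,\ b+\beta_{o'},\ \alpha_o+\beta_{o'}\}.\end{aligned}$$
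For binary $X$ and $\mathbf C=\mathbf K=\emptyset$, these are the bounds of Tian and Pearl [23]. A context that contains descendants of $X$ enters only through $a$, $b$ and $g$.

### 4.4 Attributes That Are Not Nested

**Theorem 4.8.** Fix $G$, $\mathbf A$ and an attribute $X\in\mathbf A$ that is not $\mathbf A$-nested. From a 3-CNF formula $\varphi$ one can compute, in polynomial time, domains, an algorithm $f$, values $x,x'$, and all interventional tables of a model with diagram $G$, with the following property. Over the $\mathbf A$-equivalent models, the range of Nec in the empty context is $[0,1]$ if $\varphi$ is satisfiable and $\{0\}$ if it is not. In both cases our bounds are $[0,1]$.

*Proof.* We encode satisfying assignments so that the experiments enforce their correctness but reveal nothing about them.

*Step 1: local constraints.* Let $\varphi$ have variables $\xi_1,\dots,\xi_n$. We may assume that each clause has three distinct variables. Add a variable $\xi_0$. For a clause $\gamma$, let $I=I_\gamma$ consist of $0$ and the indices of its variables. Let $\pi_\gamma:\{0,1\}^I\to\{0,1\}$ be the predicate "$\xi_0=0$ or $\gamma$ holds". Call $\xi$ *admissible* if it satisfies every $\pi_\gamma$. The zero vector is admissible. An admissible vector with $\xi_0=1$ exists exactly when $\varphi$ is satisfiable.

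Introduce bits $p_i,q_i$ for $0\le i\le n$. For each clause introduce a bit $\kappa_\gamma$ and two 16-bit tables $\tau_\gamma,\tau'_\gamma:\{0,1\}^I\to\{0,1\}$. A *block* is a set of bits with a constraint. There are two unconstrained blocks, $e_p=\{p_0\}$ and $e_q=\{q_0\}$, and three blocks per clause:

| Bits | Constraint | Free bits |
|---|---|---|
| $p_I,\tau_\gamma,\tau'_\gamma$ | $\tau_\gamma(w)\oplus\tau'_\gamma(w)=\pi_\gamma(w\oplus p_I)$ for all $w$ | $p_I,\tau_\gamma$ |
| $q_I,\tau_\gamma,\kappa_\gamma$ | $\kappa_\gamma=\tau_\gamma(q_I)$ | $q_I,\tau_\gamma$ |
| $q_I,\tau'_\gamma,\kappa_\gamma$ | $\kappa_\gamma=1\oplus\tau'_\gamma(q_I)$ | $q_I,\tau'_\gamma$ |

In any solution of all the constraints, $\pi_\gamma(p_I\oplus q_I)=\tau_\gamma(q_I)\oplus\tau'_\gamma(q_I)=1$. So $p\oplus q$ is admissible.

Conversely, an admissible $\xi$ gives a *random solution*. Choose $p$ and all $\tau_\gamma$ uniformly and independently, put $q=p\oplus\xi$, and solve the first two constraints for $\tau'_\gamma$ and $\kappa_\gamma$. The third constraint then holds. The free bits of each single block are jointly uniform, whatever $\xi$ is.

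*Step 2: masked comparisons.* For each bit $b$, list the blocks that contain it, and call each consecutive pair a *link*. For each link, add a fresh free bit $\eta$ to its two blocks. The *probes* of the link are $\eta$ and $\eta\oplus b$. If assignments to the individual blocks agree on both probes of every link, they agree on all shared bits.

Each block now has at most $20+2\cdot36=92$ free bits. Pad it to exactly 92 with private free bits. A string in $\{0,1\}^{92}$, the *code* of the block, then specifies an assignment that satisfies its constraint. Let the codes of $e_p$ and $e_q$ begin with $p_0$ and $q_0$. In the random solution, choose all new bits uniformly and independently.

The joint law of any one code and any one probe does not depend on $\xi$. Indeed, the code is uniform. If the block belongs to the probe's link, the probe is a fixed function of the code. Otherwise the mask $\eta$ makes the probe uniform and independent of the code.

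*Step 3: embedding in $G$.* We find distinct attributes $J,M,B$ with $J\in\mathbf A$, $J\to M$ and $J\not\to B$.

If (N1) fails, there is a path $X\to M\to B$ with $X\not\to B$. Take $J=X$ (**Case 1**).

Otherwise (N2) fails. Then some $J\in\mathbf A$ has a child $M\notin\mathrm{De}(X)$ and is not a parent of some child $B$ of $X$. Note that $J\notin\{X\}\cup\mathrm{De}(X)$, since $M\notin \mathrm{De}(X)$. Either $M=X$ (**Case 2**), or $J,M,X,B$ are distinct (**Case 3**).

The *selector* is $M$ in Cases 1 and 2, and $X$ in Case 3. It is a parent of $B$, and its values are the blocks. The values of $M$ are names $[e]$ of blocks. We take $[e]=e$, except that in Case 3 the blocks $e_p$ and $e_q$ share one name. They share no bit, so the two blocks of a link always have different names.

A *test* is a triple $(\rho,e,e')$, where $\rho$ is a probe and $e,e'$ are the blocks of its link, in either order. The values of $J$ are the tests and two further values $t_p,t_q$. Let $Dom(B)=\{0,1\}^{92}$, and give every other attribute a single value.

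For admissible $\xi$, define a model $\mathcal M_\xi$ whose unit is the random solution:

- $J=t_p$, and in Case 3, $X=e_p$.
- $M=[e_p]$ if $J=t_p$, and $M=[e_q]$ if $J=t_q$.
- If $J=(\rho,e,e')$, then $M=[e]$ when $\rho=0$ and $M=[e']$ when $\rho=1$.
- $B$ is the code of the block given by the selector.

Let $f=o$ exactly when the first bit of $B$ is 1. Take $(x,x')=(t_p,t_q)$ in Case 1, and $(x,x')=(e_p,e_q)$ otherwise. In $\mathcal M_\xi$ we have $X=x$ surely, and $\mathrm{Nec}=\Pr(q_0=0\mid p_0=1)=\xi_0$.

By (1), each entry of each interventional table is the probability of an event involving at most one probe and one code. By Step 2, the tables do not depend on $\xi$, and each entry is easy to compute. There are polynomially many entries, since $G$ is fixed.

*Step 4: the range of the score.* If $\varphi$ is satisfiable, mix $\mathcal M_0$ with a model $\mathcal M_\xi$ that has $\xi_0=1$. The mixtures have the same tables and give every value in $[0,1]$.

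Suppose $\varphi$ is unsatisfiable, and take any $\mathbf A$-equivalent model. Let $B_e(u)$ be the response of $B$ when the selector is $e$ and $M=[e]$. This is well defined, because $J$ is not a parent of $B$.

Fix a test $t=(\rho,e,e')$. In Cases 1 and 2, use the table of $\mathrm{do}(J=t)$. In Case 3, use those of $\mathrm{do}(J=t,X=e)$ and $\mathrm{do}(J=t,X=e')$. A unit has the same value of $M$ in these two, since $M$ does not descend from $X$. The zero entries of the tables show that every unit satisfies one of the following:

- $M=[e]$, and $\rho=0$ in the assignment $B_e(u)$;
- $M=[e']$, and $\rho=1$ in the assignment $B_{e'}(u)$.

So $\rho$ cannot be $1$ in $B_e(u)$ and $0$ in $B_{e'}(u)$. The test $(\rho,e',e)$ excludes the reverse. Hence the codes $B_e(u)$ agree on all probes and form a solution of all the constraints.

By Step 1, $p\oplus q$ is admissible, so $p_0=q_0$. The tables also force $B=B_{e_p}(u)$ under $\mathrm{do}(x)$ and $B=B_{e_q}(u)$ under $\mathrm{do}(x')$. Thus $O_x=O_{x'}$ for every unit, and $\mathrm{Nec}=0$.

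Finally, for any $\varphi$, the observed value of $\mathbf C$ is constant, and $a_{\mathbf c}$ and both masses $m_{x'}$ in (7) equal $1/2$. So our bounds are $[0,1]$. ∎

In this construction $\mathrm{NeSuf}=\mathrm{Nec}/2$, and exchanging $x\leftrightarrow x'$ and $o\leftrightarrow o'$ turns Nec into Suf. So the hardness applies to all three scores.

Theorems 4.4 and 4.8 give a **dichotomy** for every triple $(G,\mathbf A,X)$ with $X\in\mathbf A$. If $X$ is $\mathbf A$-nested, then (7)–(9) are sharp for all data and all contexts. If it is not, they fail to be sharp for some data. In that case, unless P = NP, no polynomial-time algorithm finds the sharp upper bound on Nec to additive error below $1/2$.

## 5 Examples

**Each partial intervention can be indispensable.** Let $\mathbf X$ be uniform on $\{0,1\}^d$, with one common child $M$, and let $O=o$ exactly when $M=1$. Take $\mathbf x=(1,\dots,1)$ and $\mathbf x'=(0,\dots,0)$. Let $M=1$ under every setting other than $\mathbf x'$.

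Fix a nonempty $\mathbf S_0\subseteq\mathbf X$ and $\theta\in[0,1]$. Among units with $\delta_{\mathbf x'}=\mathbf T$, let $M_{\mathbf x'}=0$ with probability
$$\tfrac12+\big(\theta-\tfrac12\big)(-1)^{d-|\mathbf T|}\,\mathbf 1\{\mathbf T\supseteq\mathbf S_0\}.$$
Then $\mathrm{Nec}=\theta$, and (7) gives $\theta$ as both bounds.

Only the tables of $\mathrm{do}(\mathbf x'_{\mathbf S})$ can depend on $\theta$. They do so through $\sum_{\mathbf S_0\subseteq\mathbf T\subseteq\mathbf S}(-1)^{|\mathbf T|}$, which vanishes unless $\mathbf S=\mathbf S_0$. So omitting one experiment widens the range from a point to $[0,1]$, even when all others are kept. In particular, for $\mathbf S_0\ne\mathbf X$, every bound that is valid under arbitrary confounding and uses only observations and interventions on all of $\mathbf X$ is $[0,1]$. This includes (3) and the bounds of [12, 20, 21].

**A mediator can link two experiments.** Take the edges $X_1\to M$ and $X_1,X_2,M\to B$, with $O=o$ exactly when $B=1$. Observationally, $X_1=1$ and $X_2$ is uniform on $\{1,2\}$. Let $\mathbf x=(1,1)$ and $\mathbf x'=(0,0)$.

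When $X_1=1$, let $M=0$. When $X_1=0$, let a hidden cause make $M$ equal the natural value of $X_2$. Let $B=0$ exactly when $(X_1,X_2,M)=(0,0,1)$.

Follow the mass with $\mathbf X=\mathbf x$ through $\mathcal P$ towards $\mathbf x'$. The first label retains $X_2=1$, which forces $M=1$. The second retains $M=1$, which forces $B=0$. So both of our bounds on Nec equal $1$. Formula (7) would give $[0,1]$ here. The intermediate layers of $\mathcal P$ therefore matter when the attributes have different descendants.

**The context restriction in (3) cannot simply be dropped.** Let $X\to M$ be unconfounded, with $X$ uniform on $\{x,x'\}$, $\Pr(M=1\mid x)=0.9$ and $\Pr(M=1\mid x')=0.2$. Let $O=o$ exactly when $M=1$, and take the context $M=1$. Using $\Pr(o'\mid\mathrm{do}(x'),M=1)=0$ in (3) would give the upper bound $0$ on Nec. By (7), the true range is $[7/9,1]$.

## 6 Related Work and Discussion

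**Probabilities of causation.** Tian and Pearl [23] found the sharp bounds for a binary treatment. Multi-valued versions appear in [8, 12, 21], and Shu and Li [20] proved the closed forms of [21] sharp in all dimensions. Stratification by covariates is developed in [11, 13, 19]. For one attribute and a context of non-descendants, our formulas are these stratified bounds. What is new in that case is the exact criterion for their optimality given the diagram and all experiments. Sani, Mastakouri and Janzing [17] showed that data on a different treatment can tighten such bounds, and Xie and Li [25] treat partial diagrams.

**Mediators and individual records.** Bounds that use mediators under no-confounding assumptions are given in [6, 7]. Zhou and Sun [27] obtain sharp bounds given a complete record when the disturbances are independent. They name partial records and dependent disturbances as directions for extension. We allow both, but we need interventional tables, so neither result contains the other.

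**General-purpose programs.** Sharp bounds can be written as linear or polynomial programs over response types [1, 15, 16, 26]. Shridharan and Iyengar [18] reduce the size of such programs, and Bellot [3] studies when one linear program suffices. Boushehrian et al. [4] show that sharp instrumental-variable bounds have no polynomial-size description by linear expressions. Our program has no response types, and Theorem 4.8 rules out all polynomial-time algorithms for non-nested attributes unless P = NP.

**Sources of the techniques.** The alternating sums (4) are the quantities behind the inequality constraints of Tian, Kang and Pearl [22] and Kang and Tian [10]. Gluing distributions along a tree is classical [24]. The hardness of problems with overlapping marginals goes back at least to Pitowsky [14]. Our reduction borrows shared truth tables from secure computation [9]. It also borrows the idea of an encoded witness whose local marginals are computable without the witness, which Broadbent and Grilo [5] used for quantum marginals.

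**Assumptions and limitations.** Sharpness is relative to models with arbitrary hidden confounding. If some disturbances are assumed independent, our bounds remain valid but may no longer be sharp. We use the joint law of the attributes under each partial intervention, which is more than (3) uses. As in [8], these laws may be computed from historical data when the diagram identifies them. We treat the tables as known, and their size $N$ is exponential in the number of attributes.

The converse is proved for single attributes. It shows that nestedness of every member is necessary and sufficient for sharpness on all subsets of $\mathbf X$. A particular set may still have sharp bounds when one of its members is not nested.
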